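\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\wh}{\widehat}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\vs}{\mathit{vs}}
\DeclareMathOperator{\Bin}{Bin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{A short proof of the two-snapshot theorem \\ for adaptive diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adaptive diffusions are protocols that spread a rumor while hiding its source. R\'acz and Richey determined how well they can do so on the infinite $d$-regular tree against an adversary who sees two independent snapshots, taken at times $t_1$ and $t_2$: the best protocol keeps the success probability of the maximum likelihood estimator at order $1/\min\{t_1,t_2\}$. Their upper bound is proved by identifying the estimator in nineteen configurations, with separate arguments for the different parities of the two times. We give a short proof of the same theorem, with the same constants, that covers all parities at once and never identifies the estimator. One comparison of likelihoods and one use of symmetry reduce the problem to adding up the largest entries on the diagonals and antidiagonals of a multiplication table.
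\end{abstract}

\section{Introduction} \label{sec:intro}

A rumor starts at an unknown vertex $v^*$ of a network, and some time later an adversary learns which vertices have heard it. How likely is the adversary to guess $v^*$? We consider this question on the infinite $d$-regular tree $\T_d$, where $d \geq 3$.

\textbf{Rumor source detection.}
When the rumor spreads as a susceptible-infected epidemic, the source is poorly hidden. Shah and Zaman~\cite{SZ11,SZ16} proved that the success probability of the maximum likelihood estimator (MLE) stays bounded away from zero as the epidemic grows. Wang~et~al.~\cite{WDZT14} proved that it approaches one when many independent epidemics from the same source are observed.

\textbf{Rumor source obfuscation.}
Fanti~et~al.~\cite{FKOV15,FKORV17} designed \emph{adaptive diffusions} to defeat such an adversary. For a suitable choice of parameters, a single snapshot leaves essentially all infected vertices equally suspect, so that the detection probability is exponentially small in the elapsed time. R\'acz and Richey~\cite{RR21} showed that this guarantee deteriorates if the source sends several rumors. With two independent snapshots, the best possible decay is inversely proportional to time. With three, there is no decay at all.

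\textbf{This paper.}
The difficult part of~\cite{RR21} is the upper bound for two snapshots. Its proof, which is the only one we know of, describes the MLE explicitly. This takes three configurations when both observation times are even, six when exactly one is odd, and ten when both are odd, with further exceptions for $d=3$. The contributions of the configurations are then estimated one by one. We replace this analysis with a single argument in three short steps. The argument is elementary and relies on no earlier result.

\subsection{Adaptive diffusion} \label{sec:model}

Write $\delta$ for the graph distance between vertices or sets of vertices of $\T_d$, and put $[m] := \{1,\ldots,m\}$. The $d$ components of $\T_d \setminus \{v\}$ are called the \emph{branches} at $v$.

An adaptive diffusion is steered by a random walker $(\vs_t)_{t \geq 0}$, known as the \emph{virtual source}. Let $h_t := \delta(v^*, \vs_t)$. The walker starts at $\vs_0 = v^*$, and $\vs_1$ is a uniformly random neighbor of $v^*$. It never moves between an odd time and the next time. Between an even time $t \geq 2$ and time $t+1$, it rests with probability $\alpha(t,h_t)$, and otherwise steps to a uniformly random one of its $d-1$ neighbors that are farther from $v^*$. A \emph{protocol} is a choice of the numbers $\alpha(t,h) \in [0,1]$.

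For $t \geq 0$ and $m = \lfloor t/2 \rfloor$, the infected subgraph $G_t$ is induced by the vertex set
\[
 \{ v : \delta(v, C_t) \leq m \}, \qquad \text{where} \quad C_t := \{ \vs_{2m}, \vs_t \}.
\]
This is the definition of~\cite[Section~1.1]{RR21}, with even and odd times combined in one formula. The \emph{center} $C_t$ is an edge if $t$ is odd and the walker has just moved, and a single vertex otherwise. Repeatedly deleting all leaves of $G_t$ reveals both $C_t$ and $m$. So when $t$ is known, observing $G_t$ is the same as observing~$C_t$.

We use three immediate consequences of the definition. The walker never leaves the branch at $v^*$ selected by its first step. This branch is uniformly random and independent of the sequence $(h_t)$. Finally, $\delta(v^*, C_t) = h_{2m} \in [m]$ for $t \geq 2$.

\subsection{Results: the theorems of R\'acz and Richey} \label{sec:results}

We keep the conventions of~\cite{RR21}: the MLE $\wh{v}_{\ML}$ knows the protocol and the observation times, and it returns a uniformly random maximizer of the likelihood. Our subject is the following theorem.

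\begin{theorem}[Two independent observations; {\cite[Theorem~1]{RR21}}] \label{thm:two}
Let $d \geq 3$, and let $G^1_{t_1}$ and $G^2_{t_2}$ be snapshots of two independent runs of an adaptive diffusion protocol on $\T_d$ with the same source~$v^*$.
\begin{enumerate}[(a)]
\item There is an efficiently computable estimator $\wh{v}$, not depending on the protocol, such that for all $t_1, t_2 \geq 2$,
\[
 \p\left( \wh{v} = v^* \right) \geq \frac{d-1}{d} \cdot \frac{2}{\min\{t_1,t_2\}}.
\]
\item There is a protocol such that for all $t_1, t_2 \geq 1$,
\begin{equation} \label{eq:main}
 \p\left( \wh{v}_{\ML} = v^* \right) \leq \frac{d-1}{d} \cdot \frac{7}{\min\{t_1,t_2\}}.
\end{equation}
\end{enumerate}
\end{theorem}

The contribution of this paper is the proof of part~(b). As in~\cite{RR21}, we use the protocol that makes $h_{2m}$ uniform on $[m]$, which Fanti~et~al.~\cite{FKOV15} introduced for the line, and we ask whether the two walkers enter the same branch. The likelihood formula is also that of~\cite{FKOV15,RR21}, and the two elementary sums that we evaluate at the end appear in another form in~\cite[Appendix~A]{RR21}.

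What is new is the route between that formula and those sums. If the walkers enter the same branch, we exhibit a vertex that is more likely than the source, unless both centers are within distance two of the source. If they enter different branches, we use nothing about the MLE except that it respects the symmetries of the tree. Here we apply a standard principle of hypothesis testing: among scenarios that look alike to an observer, no rule collects more than the probability of the likeliest one. (See~\cite{GKP26} for recent bounds of this kind for the source of a simple random walk.) Parity is dealt with by conditioning on the step of each walker from time $2\lfloor t/2 \rfloor$ to the next, whether or not the snapshot shows it.

For completeness we also prove the companion result for more snapshots. Its original proof and that of Theorem~\ref{thm:two}(a) are already short, and ours are only streamlined versions of them.

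\begin{theorem}[Three or more independent observations; {\cite[Theorem~2]{RR21}}] \label{thm:many}
Let $d \geq 3$. Given snapshots of $k \geq 3$ independent runs of an adaptive diffusion protocol on $\T_d$ with the same source $v^*$, there is an efficiently computable estimator $\wh{w}$, not depending on the protocol, such that
\[
 \p\left( \wh{w} = v^* \right) \geq 1 - d \exp\left( - \tfrac{(d-2)^2}{2d^2}\, k \right).
\]
For $k = 3$ it satisfies $\p(\wh{w} = v^*) \geq (d-1)(d-2)/d^2$.
\end{theorem}

The remaining result of~\cite{RR21}, on local spreading under a single snapshot, is independent of these two and is not revisited here.

\subsection{Organization}

Section~\ref{sec:many} contains the proof of Theorem~\ref{thm:many}, and Section~\ref{sec:two} that of Theorem~\ref{thm:two}. The two sections can be read independently, and the new argument is in Section~\ref{sec:obfuscation}. Section~\ref{sec:discussion} comments on the constant in~\eqref{eq:main} and on ties.

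\section{Adaptive diffusion with three or more observations} \label{sec:many}

The walkers choose their branches independently and uniformly, so the source is likely to be their median in the tree.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Choose a vertex $y_j$ from the center of the $j$th snapshot. Call $v$ \emph{balanced} if every branch at $v$ contains $y_j$ for fewer than $k/2$ indices $j$. There is at most one balanced vertex: for $u \neq v$, the branch at $u$ containing $v$ and the branch at $v$ containing $u$ together cover the tree. A balanced vertex lies in the finite subtree spanned by $y_1, \ldots, y_k$, so it can be found efficiently. Let $\wh{w}$ be the balanced vertex if there is one, and $y_1$ otherwise.

Each $y_j$ equals $v^*$ or lies in the branch entered by the $j$th walker. Hence $\wh{w} = v^*$ whenever every branch at $v^*$ is entered by fewer than $k/2$ walkers. For $k=3$ this has probability $(d-1)(d-2)/d^2$. For general $k$, take a union bound over the $d$ branches and apply Hoeffding's inequality~\cite{H63}, $\p(\Bin(k,p) \geq (p+\eta)k) \leq e^{-2\eta^2 k}$ for $\eta > 0$, with $p = 1/d$ and $\eta = (d-2)/(2d)$.
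\end{proof}

\section{Adaptive diffusion with two observations} \label{sec:two}

Throughout this section we label the snapshots so that their radii satisfy
\[
 m := \lfloor t_1/2 \rfloor \leq n := \lfloor t_2/2 \rfloor,
\]
and thus $2m \leq \min\{t_1,t_2\} \leq 2m+1$. We write $C^1$ and $C^2$ for the two centers, and $H_1$ and $H_2$ for their distances from $v^*$. Let $A$ be the event that the two walkers enter different branches at $v^*$, so that $\p(A) = (d-1)/d$.

\subsection{Source detection} \label{sec:detection}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Pick $a \in [m]$ uniformly at random. Let $\wh{v}$ be the vertex reached after $a$ steps along the shortest path from $C^1$ to $C^2$, or any vertex if this path has fewer than $a$ steps. On the event $A$ the path reaches $v^*$ after $H_1 \in [m]$ steps. Therefore $\p(\wh{v} = v^*) \geq \p(A)/m$, which implies the claim.
\end{proof}

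\subsection{The protocol and its likelihood function} \label{sec:likelihood}

From now on we use the \emph{uniform protocol}
\[
 \alpha(2r, h) := 1 - \frac{h}{r+1}, \qquad r \geq 1, \quad h \in [r].
\]
Under it, $h_{2r}$ is uniform on $[r]$. This is clear for $r = 1$, and if it holds for $r$, then for every $h \in [r+1]$,
\[
 \p\left( h_{2r+2} = h \right) = \frac{1}{r} \left( \frac{r+1-h}{r+1} + \frac{h-1}{r+1} \right) = \frac{1}{r+1}.
\]

Suppose that $m \geq 1$. Let $I \in \{0,1\}$ indicate whether the first walker moves between times $2m$ and $2m+1$. We define $I$ also when $t_1 = 2m$, in which case this step comes after the snapshot. Let $J$ indicate whether the second walker moves between times $2n$ and $2n+1$. The probabilities $f_i(a) := \p(H_1 = a, I = i)$ are
\begin{equation} \label{eq:weights}
 f_0(a) = \frac{m+1-a}{m(m+1)}, \qquad f_1(a) = \frac{a}{m(m+1)}, \qquad a \in [m].
\end{equation}
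The same formulas with $n$ in place of $m$ give $g_j(b) := \p(H_2 = b, J = j)$ for $b \in [n]$. The pair $(H_1,I)$, the pair $(H_2,J)$, and the event $A$ are mutually independent.

Now consider a candidate source $v$ at distance $a$ from $C^1$. Its likelihood is zero unless $a \in [m]$. To produce $C^1$, a walker started at $v$ must be at the vertex of $C^1$ nearest to $v$ at time $2m$, and the $d(d-1)^{a-1}$ vertices at distance $a$ from $v$ are equally likely positions. So the likelihood of $v$ from the first snapshot is
\[
 \lambda_1(a) = \frac{1}{d(d-1)^{a-1}} \times
 \begin{cases}
  1/m & \text{if $t_1$ is even,} \\
  f_0(a) & \text{if $t_1$ is odd and $C^1$ is a vertex,} \\
  f_1(a)/(d-1) & \text{if $C^1$ is an edge.}
 \end{cases}
\]
In each case $\lambda_1(a+1)/\lambda_1(a) \leq (a+1)/(2a)$ for $1 \leq a < m$, because $d \geq 3$. Consequently
\begin{equation} \label{eq:monotone}
 \lambda_1(1) \geq \lambda_1(2) > \lambda_1(3) > \cdots > \lambda_1(m) > 0,
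\end{equation}
and the corresponding function $\lambda_2$ for the second snapshot decreases in the same way on $[n]$. The MLE is uniform over the maximizers of
\[
 L(v) = \lambda_1\left( \delta(v,C^1) \right) \lambda_2\left( \delta(v,C^2) \right).
\]
Since $L$ is expressed through distances, the MLE is \emph{equivariant}: applying an automorphism of $\T_d$ to both centers moves the distribution of $\wh{v}_{\ML}$ by the same automorphism.

\subsection{Source obfuscation at all times} \label{sec:obfuscation}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
The right side of~\eqref{eq:main} exceeds one when $\min\{t_1,t_2\} \leq 3$, so assume that $2 \leq m \leq n$.

\medskip
\noindent\emph{Step 1: the walkers enter the same branch.}
Let $v$ be a vertex with $L(v) > 0$ such that $C^1$ and $C^2$ lie in one branch at $v$. Put $a := \delta(v,C^1)$, $b := \delta(v,C^2)$, and $s := \delta(C^1,C^2)$. The paths from $v$ to the two centers share their first edge, so $s \leq a+b-2$. We claim that $v$ can maximize $L$ only if $a, b \leq 2$.

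Suppose that $b \geq 3$; the argument for $a \geq 3$ is the same with the centers exchanged. By~\eqref{eq:monotone}, we have $L(w) > L(v)$ for any vertex $w$ whose distances $a'$ and $b'$ from $C^1$ and $C^2$ satisfy $1 \leq a' \leq a$ and $1 \leq b' < b$. Such a vertex always exists:
\begin{itemize}
\item If $s \geq 2$, take $w$ on the shortest path between the centers, with $a' = \min\{a, s-1\}$. Then $b' = \max\{s-a, 1\} < b$.
\item If $s \leq 1$, take $x \in C^1$ with $\delta(x, C^2) \leq 1$. Each center contains at most one neighbor of $x$. As $d \geq 3$, some neighbor $w$ of $x$ lies in neither center, and it has $a' = 1$ and $1 \leq b' \leq 2$.
\end{itemize}
This proves the claim. Applying it to $v = v^*$ gives
\begin{equation} \label{eq:same}
 \p\left( \wh{v}_{\ML} = v^* \mid A^c \right) \leq \p\left( H_1 \leq 2,\ H_2 \leq 2 \right) = \frac{4}{mn}.
\end{equation}

\medskip
\noindent\emph{Step 2: the walkers enter different branches.}
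Condition on $A$, and fix the values $I = i$, $J = j$, and $H_1 + H_2 = s$. The shortest path $x_0, x_1, \ldots, x_s$ from $C^1$ to $C^2$ passes through $v^* = x_{H_1}$. The times being fixed, $i$ and $j$ determine which centers are edges, and each such edge extends this path by one step at the corresponding end. Any two oriented paths of equal length in $\T_d$ are related by an automorphism, so $(i,j,s)$ determines the pair $(C^1,C^2)$ up to automorphism.

By equivariance, the probability that the MLE returns $x_a$ on this input is therefore a number $\pi_{ijs}(a)$ that depends only on $i$, $j$, $s$, and $a$. Clearly $\sum_a \pi_{ijs}(a) \leq 1$. With $(a,b)$ ranging over $[m] \times [n]$, it follows that
\begin{equation} \label{eq:different}
 \p\left( \wh{v}_{\ML} = v^* \mid A \right)
 = \sum_{i,j=0}^{1} \sum_{s=2}^{m+n} \sum_{a+b=s} f_i(a) g_j(b)\, \pi_{ijs}(a)
 \leq \sum_{i,j=0}^{1} \sum_{s=2}^{m+n} \max_{a+b=s} f_i(a) g_j(b) =: S.
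\end{equation}

\medskip
\noindent\emph{Step 3: the multiplication table.}
Consider the $m \times n$ table with entry $ab$ in cell $(a,b)$. Let $S_+$ be the sum of the maxima of its antidiagonals (on which $a+b$ is constant), and let $S_-$ be the sum of the maxima of its diagonals (on which $a-b$ is constant). By~\eqref{eq:weights}, the reflection $a \mapsto m+1-a$ turns $f_0$ into $f_1$, and likewise for $g_0$ and $g_1$. Reflecting one coordinate turns antidiagonals into diagonals, while reflecting both preserves them. Thus the two terms of $S$ with $i=j$ give $S_+$ and the two with $i \neq j$ give $S_-$:
\[
 S = \frac{2S_+ + 2S_-}{m(m+1)\,n(n+1)}.
\]

The entries increase along each diagonal, so the diagonal maxima fill the last row and the last column:
\[
 S_- = \frac{mn(n+1)}{2} + \frac{nm(m+1)}{2} - mn.
\]
On an antidiagonal, $ab$ is largest where $|a-b|$ is smallest. So the antidiagonal maxima are found in the cells $(1,1), (1,2), (2,2), (2,3), \ldots, (m,m)$, followed by $(m,m+1), \ldots, (m,n)$:
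\[
 S_+ = \sum_{b=1}^{m} (2b-1)\,b + \sum_{b=m+1}^{n} mb = \frac{mn(n+1)}{2} + \frac{(m-1)m(m+1)}{6}.
\]
Substituting these values and using $m \leq n$, we get
\begin{equation} \label{eq:S}
 S = \frac{2}{m+1} + \frac{1}{n+1} + \frac{m-1}{3n(n+1)} - \frac{2}{(m+1)(n+1)}
 \leq \frac{10}{3(m+1)} - \frac{2}{(m+1)(n+1)}.
\end{equation}

\medskip
\noindent\emph{Conclusion.}
Put $r := m+1$. We have $\p(A^c)/\p(A) \leq 1/2$, and $(m+1)(n+1) \leq 9mn/4$ because $m, n \geq 2$. Hence~\eqref{eq:same}, \eqref{eq:different}, and~\eqref{eq:S} give
\[
 \frac{\p\left( \wh{v}_{\ML} = v^* \right)}{\p(A)}
 \leq S + \frac{2}{mn}
 \leq \frac{10}{3r} + \frac{5}{2r^2}
 < \frac{7}{2r-1}
 \leq \frac{7}{\min\{t_1,t_2\}}.
\]
The strict inequality rearranges to $2(r-2)(r-3) + 3 > 0$, which holds as $r \geq 3$. Since $\p(A) = (d-1)/d$, this is~\eqref{eq:main}.
\end{proof}

\section{Discussion} \label{sec:discussion}

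Although the proof does not identify the MLE, it loses little when both times are odd. In that case the likelihood of $x_a$ in Step~2 is proportional to $f_i(a) g_j(s-a)$. For $s \geq 3$, the claim in Step~1 shows that every maximizer of $L$ lies on the path between the centers. So the terms of~\eqref{eq:different} with $s \geq 3$ hold with equality, while the terms of $S$ with $s = 2$ add up to $1/(mn)$. For odd $t = t_1 = t_2$, the uniform protocol therefore has
\[
 \p\left( \wh{v}_{\ML} = v^* \right) = \frac{d-1}{d} \cdot \frac{20}{3t} + O\left( t^{-2} \right).
\]
In particular, for this protocol the $7$ in~\eqref{eq:main} cannot be lowered below $20/3$, which is the constant that the case analysis of~\cite[Appendix~A]{RR21} reaches for two odd times. At an even time, our conditioning hands the adversary a step that has not been observed. This is why treating the parities separately, as in~\cite{RR21}, yields the smaller constants $6$ and $4$ when one or both times are even.

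Step~2 uses the convention that ties are broken uniformly, and any other equivariant rule would serve equally well. Some convention of this kind is necessary. When both times are even, $L(v)$ is a decreasing function of $\delta(v,C^1) + \delta(v,C^2)$ on its support, so $v^*$ is a maximizer whenever $A$ occurs. A rule that always resolved ties in favor of one particular vertex would succeed with probability at least $(d-1)/d$ if that vertex happened to be the source.

Finally, the argument depends on the symmetry of $\T_d$ and on the fact that a snapshot is determined by its center. It does not address the main question raised in~\cite{RR21}, namely whether some protocol outside the family of adaptive diffusions can hide the source from an adversary with several independent snapshots.

\end{document}
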